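# Patience and certainty traps: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian who faces a recurrent decision problem may settle on a suboptimal action, but the probability that he does so vanishes as he becomes patient. We ask whether the same is true of the sophisticated, ambiguity averse decision maker of Battigalli et al. (2019). With finitely many models and constant absolute ambiguity aversion $\lambda$, the answer turns on $\lambda\Delta$, where $\Delta$ is the largest one-period regret. If $\lambda\Delta\le 2$, then in every problem and under every rational strategy the probability of a certainty trap is at most of order $1-\delta$, up to logarithms, where $\delta$ is the discount factor. The bound extends to all sophisticated strategies that ignore the order of the outcomes of consecutive trials of an action. For this class the constant 2 is exact: above it, there are problems in which an arbitrarily patient decision maker is trapped with probability 1. Under sufficiently strong ambiguity aversion, such traps also arise with stationary strategies.

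*JEL classification:* C72; D81; D83

*Keywords:* Experimentation; Patience; Ambiguity aversion; Dynamic inconsistency; Self-confirming equilibrium

## 1. Introduction

We ask whether ambiguity aversion can sustain a long-run bias that no degree of patience removes. The setting is that of Battigalli, Francetich, Lanzani and Marinacci (2019, henceforth BFLM). A decision maker (DM) chooses repeatedly under an unknown probability model and updates his belief by Bayes rule. He evaluates each future period with the smooth criterion of Klibanoff et al. (2005) and discounts the resulting certainty equivalents. These preferences are dynamically inconsistent, and he foresees his own future choices.

BFLM argue that such a DM is prone to *certainty traps*. He keeps choosing an action whose consequences he knows, learns nothing more, and misses the objectively best action. Yet a Bayesian can also be trapped, and in his case the cause is impatience. He can test every action many times and then use the best one, at a cost that becomes negligible as the discount factor $\delta$ tends to 1. This is why patient learning leads to Nash equilibrium rather than merely to self-confirming equilibrium.

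The Bayesian argument is not available to a DM who cannot commit. He controls one experiment, whereas learning takes many. There are thus two possibilities. Ambiguity aversion may only magnify a bias that is due to impatience, or it may be an independent source of bias.

We show that both possibilities occur, and we locate the boundary between them. Let $\lambda$ be the coefficient of absolute ambiguity aversion, and let $\Delta$ be the largest expected loss from choosing a wrong action for one period. Call a strategy *exchangeable* if it ignores the order of the outcomes of consecutive trials of the same action. The stationary strategies of BFLM are exchangeable.

1. If $\lambda\Delta\le2$, patience eliminates certainty traps. In every finite problem and under every exchangeable sophisticated strategy, long-run regret and the probability of a trap are at most of order $1-\delta$, up to logarithms (Theorem 1). Feedback and the number of ambiguous actions are unrestricted.
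2. For every value of $\lambda\Delta$ above 2, this conclusion fails. There is a fixed problem in which, for all $\delta$ near 1, an exchangeable sophisticated strategy never experiments and stays at a non-Nash self-confirming equilibrium (Theorem 2).
3. Under strong ambiguity aversion, traps survive patience even with stationary strategies, that is, with rationality exactly as BFLM define it (Theorem 3).

The threshold results from two opposing forces. A signal makes the timing of future mistakes depend on the unknown model, so these mistakes look costlier before the signal than after it. But signals also use up the model uncertainty on which this effect relies. A trap can sustain itself only if the first force prevails.

*Related literature.* Incomplete Bayesian learning at a fixed discount factor goes back to Rothschild (1974) and Easley and Kiefer (1988); Kaji et al. (2026) give recent results for Gaussian regression. The patient limit is studied by Aghion et al. (1991) and, in games, by Fudenberg and Levine (1993). Fudenberg and He (2026) prove that regret vanishes uniformly over a continuum of models. These patient-limit arguments compare an optimal policy with a plan of many experiments, and so rely on dynamic consistency.

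Battigalli et al. (2015) show that ambiguity aversion enlarges the set of self-confirming equilibria. The closest work is BFLM. Their Proposition 7 compares an ambiguity averse DM with a neutral one at a fixed discount factor, when only one action is ambiguous. It does not address the size of the difference or its patient limit. Anderson (2012), Li (2019) and Epstein and Ji (2022) study experimentation under ambiguity with commitment or recursive preferences. Auster et al. (2024) solve a stopping problem for a sophisticated maxmin DM.

It is well known that a DM who violates expected utility may reject information (Wakker, 1988; Al-Najjar and Weinstein, 2009; Siniscalchi, 2011; Li, 2020). Our question is whether rejection can last forever when the truth can be learned at a vanishing cost. The self-punishments in Theorem 2 have the stick-and-carrot form of Abreu (1988), which Bernheim et al. (2015) use in an intrapersonal game. The proof of Theorem 1 uses the variational formula for relative entropy (Dupuis and Ellis, 1997) and the method of types (Cover and Thomas, 2006). Its new ingredient is Lemma 2.

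*Outline.* Section 2 sets up the model, and Section 3 rewrites values in terms of regret. Section 4 gives the learning theorem, and Section 5 the traps. Section 6 discusses scope. The appendix contains the proofs, which do not rely on any result of BFLM.

## 2. Framework

### 2.1. Static environment

There are finite sets $A$ of actions, $M$ of outcomes and $\Theta$ of models. Under model $\theta$, action $a$ yields outcome $m$ with probability $F(a,\theta)(m)$. The DM observes $m$ and receives utility $u(a,m)$. BFLM derive $F$ from states of nature and a feedback function; every finite family $F$ arises in this way, with maps from $A$ to $M$ as states. We identify models that induce the same distribution for every action.

Expected payoff, best payoff, *regret* and *stakes* are, respectively,
$$R(a,\theta)=\sum_m u(a,m)F(a,\theta)(m),\qquad R^*(\theta)=\max_aR(a,\theta),$$
$$g(a,\theta)=R^*(\theta)-R(a,\theta),\qquad \Delta=\max_{a,\theta}g(a,\theta).$$

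**Assumption 1.** The prior $\mu$ has full support on $\Theta$, which contains the true model. Ambiguity attitudes are described by $\phi(x)=-e^{-\lambda x}$, with $\lambda>0$.

This is the specification used in the examples of BFLM. The certainty equivalent of a vector $x\in\mathbb R^\Theta$ of expected payoffs is
$$\mathrm{CE}(\mu,x)=-\frac1\lambda\log\sum_\theta\mu(\theta)e^{-\lambda x(\theta)}.$$
A *problem* is a list $(A,M,\Theta,F,u,\mu,\lambda)$. It does not include the discount factor.

**Definition 1.** Action $a$ is *unambiguous* if $F(a,\theta)$ does not depend on $\theta$. It is a *self-confirming equilibrium* (SCE) at the prior if it is unambiguous and maximizes $\mathrm{CE}(\mu,R(a',\cdot))$ over $a'\in A$. It is a *Nash action* under $\theta$ if $g(a,\theta)=0$.

### 2.2. Dynamic environment

The problem is repeated, with independent draws given the model. A history $h$ is a finite sequence of action–outcome pairs whose outcomes are possible under some model. It induces the posterior $\mu_h$. A strategy $\alpha$ assigns an action to each history.

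Let $x^h_\tau(\theta)$ be the expected payoff under $\theta$, $\tau$ periods after $h$, if $\alpha$ is followed from $h$ on. The value of $\alpha$ at $h$ is criterion (5) of BFLM:
$$V(\alpha\mid h)=\sum_{\tau=0}^\infty\delta^\tau\,\mathrm{CE}(\mu_h,x^h_\tau),\qquad \delta\in[0,1).\tag{1}$$

### 2.3. Strategies

**Definition 2.** A strategy is:

(i) *sophisticated* if at no history can the value be raised by changing only the current action;

(ii) *stationary* if it depends on the history only through the posterior;

(iii) *rational* if it is sophisticated and stationary;

(iv) *exchangeable* if its action is unchanged when the outcomes of two consecutive past periods with the same action are swapped.

Sophistication is consistent planning in the sense of Strotz (1955), and rationality is Definition 3 of BFLM. Exchangeability says that a run of trials of one action matters only through the frequencies of its outcomes. Stationarity implies exchangeability, because Bayes rule ignores order.

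**Proposition 1.** *Every problem has an exchangeable sophisticated strategy, for every $\delta$.*

## 3. Value and regret

Write $\langle\cdot,\cdot\rangle$ for the inner product on $\mathbb R^\Theta$. Products of vectors are taken coordinatewise. Define the *adjusted belief* and the *cost* of a regret vector $r$ by
$$\nu_h(\theta)\propto\mu_h(\theta)e^{-\lambda R^*(\theta)},\qquad \rho(\nu,r)=\frac1\lambda\log\sum_\theta\nu(\theta)e^{\lambda r(\theta)}.$$
Adjusted beliefs also obey Bayes rule. The cost is increasing in $r$, and $\rho(\nu,r)\ge\langle\nu,r\rangle$ by Jensen's inequality.

Fix a strategy, let $r^h_\tau=R^*-x^h_\tau$, and define the *loss*
$$L(h)=(1-\delta)\sum_{\tau\ge0}\delta^\tau\rho(\nu_h,r^h_\tau).$$
Given an action $a$, let $P_m$ be the likelihood vector $\theta\mapsto F(a,\theta)(m)$, and let $\nu^m$ be the update of $\nu$ after $m$. Outcomes of probability zero are omitted from sums.

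**Lemma 1.** *We have $(1-\delta)V(\alpha\mid h)=\mathrm{CE}(\mu_h,R^*)-L(h)$. A strategy is sophisticated if and only if, for all $h$ and $a$,*
$$L(h)\le(1-\delta)\rho(\nu_h,g(a,\cdot))+\delta(1-\delta)\sum_{\tau\ge0}\delta^\tau\rho\Big(\nu_h,\sum_mP_m\,r_\tau^{(h,a,m)}\Big).\tag{2}$$

Under ambiguity neutrality, the last term of (2) would be the discounted expectation of next period's loss. Under ambiguity aversion it can be larger.

**Example 1** *(Amplification).* Two models $\theta=\pm1$ have equal adjusted probability. An experiment yields $m=\pm1$ with probability $(1+\theta m\varepsilon)/2$. After either outcome, the DM expects to make one mistake of size $\Delta$. The outcome only determines at which of two dates he will make it. Ignore the difference in discounting between these dates.

After the experiment, the cost is $\Delta$. Before it, the probability of a mistake at each date depends on the model, and the total cost is
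$$\Delta+\frac2\lambda\log\cosh\frac{\lambda\Delta\varepsilon}2\approx\Delta\Big(1+\frac{\lambda\Delta}4\varepsilon^2\Big).$$
Meanwhile, the experiment multiplies the expected value of $\nu(1)\nu(-1)$ by $1-\varepsilon^2$. Thus losses are amplified, and uncertainty is depleted, at rates of the same order. ▲

## 4. Patience and convergence to Nash equilibrium

Our main result says that depletion prevails whenever $\lambda\Delta\le2$.

**Theorem 1.** *Fix a problem with $\lambda\Delta\le2$. There is a constant $K$ such that, for every $\delta$, every exchangeable sophisticated strategy and every history $h$,*
$$L(h)\le K(1-\delta)\Big(\log\frac e{1-\delta}\Big)^K.\tag{3}$$
*In particular, (3) holds for every rational strategy.*

The bound holds at all histories, so it controls the long run as well as the discounted future. Let $\mathbf a_t$ be the action in period $t$.

**Corollary 1.** *Under the same hypotheses, for every true model $\theta$, both of the following satisfy a bound of the form (3):*

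*(i) the long-run regret $\limsup_T T^{-1}\sum_{t\le T}\mathbb E_\theta\, g(\mathbf a_t,\theta)$;*

*(ii) the probability that Nash actions are played only finitely often.*

Up to logarithms, no better order holds even for a Bayesian. Take a safe arm and a Bernoulli arm with two possible interior success probabilities, one on each side of the safe payoff. A Bayesian experiments only while the odds of the good model exceed a multiple of $1-\delta$. He stops almost surely under the bad model. By a change of measure, he therefore stops under the good model with probability at least a multiple of $1-\delta$.

Theorem 1 rests on the following replacement for the law of iterated expectations.

**Lemma 2.** *Fix a problem with $\lambda\Delta\le2$. There are $\kappa\in(0,1)$ and a map $(\nu,r)\mapsto\pi(\nu,r)$ into probabilities on $\Theta$ such that, for every belief $\nu$, every action and all vectors $r^m\in[0,\Delta]^\Theta$,*
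$$\begin{aligned}\rho\Big(\nu,\sum_mP_mr^m\Big)\le{}&\sum_{m\in M_0}\langle\nu,P_m\rangle^\kappa\,\langle\pi(\nu^m,r^m),P_m\rangle^{1-\kappa}\,\rho(\nu^m,r^m)\\&+e^2\sum_{m\notin M_0}\langle\nu,P_m\rangle\,\rho(\nu^m,r^m),\end{aligned}$$
*where $M_0$ is the set of outcomes that are possible under every model in the support of $\nu$.*

Example 1 shows that the weights on the continuations of one history can sum to more than 1. We therefore sum in the opposite direction. Under an exchangeable strategy, a given vector of outcome counts has a single continuation, whichever outcome came last. It thus has a single $\pi$ for each future date, and $\sum_m\langle\pi,P_m\rangle=1$. Adding the one-period incentive constraints over all count vectors then does the job of a commitment to a long experiment.

## 5. Certainty traps that survive patience

**Definition 3.** A strategy is *trapped* under $\theta$ if, on its path, it always plays one action that is an SCE at the prior and is not a Nash action under $\theta$.

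### 5.1. Exchangeable strategies

The constant in Theorem 1 cannot be raised.

**Theorem 2.** *Let $\lambda\Delta>2$. There is a problem with ambiguity aversion $\lambda$, stakes $\Delta$, three models and one ambiguous action, with the following property. For all $\delta$ close enough to 1, some exchangeable sophisticated strategy is trapped under two of the three models.*

Hence, for given $\lambda$ and $\Delta$, **patience drives the probability of a trap to zero in all problems, under all exchangeable sophisticated strategies, if and only if $\lambda\Delta\le2$.**

In the construction, the DM expects an experiment to be followed by a finite spell of costly behavior, after which he learns the truth. He would go through with this spell, because interrupting it with another experiment would start a new one. The amplification in Example 1 makes the new spell look worse than the current one. That example suggests a threshold of 4. To reach 2, we also let the outcome affect the dates at which the DM remains exposed to ambiguous regret.

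Without exchangeability there is no positive threshold.

**Proposition 2.** *If exchangeability is dropped, the conclusion of Theorem 2 holds for all $\lambda,\Delta>0$.*

### 5.2. Stationary strategies

The strategies above react to the DM's own past conduct. With strong ambiguity aversion, it is enough that they react to his belief.

**Theorem 3.** *There is a problem in which, for all $\delta$ close enough to 1, some rational strategy is trapped under every model. In this problem, rational strategies exist for every value of $\lambda$ and $\delta$.*

Here the DM is certain that a better action exists, and the cost of identifying it vanishes with patience. If we keep the problem fixed and only lower $\lambda$ to $2/\Delta$, Corollary 1 applies to all his rational strategies. The trap is therefore due to ambiguity aversion.

## 6. Concluding remarks

In the population-game reading of BFLM, a model is a fixed distribution of co-players' behavior. Theorem 1 says that patient agents with $\lambda\Delta\le2$ learn to best respond to it, provided it is in the support of their prior. Theorems 2 and 3 say that, under stronger ambiguity aversion, patience alone does not justify replacing self-confirming equilibrium with Nash equilibrium.

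The threshold depends on the period-by-period evaluation in (1). Suppose instead that the DM maximizes $W(h)=\sum_\theta\mu_h(\theta)\phi\big((1-\delta)\sum_\tau\delta^\tau x^h_\tau(\theta)\big)$. Sophistication and concavity of $\phi$ give, for every $a$,
$$W(h)\ge(1-\delta)\sum_\theta\mu_h(\theta)\phi(R(a,\theta))+\delta\sum_m\langle\mu_h,P_m\rangle W(h,a,m).$$
So $W$ is at least the optimal value of a Bayesian with rewards $\phi(R(a,\theta))$. That value tends to $\sum_\theta\mu_h(\theta)\phi(R^*(\theta))$, and discounted regret vanishes for every $\lambda$. The two ways of extending the smooth criterion over time thus have different long-run predictions.

Three limits should be noted. We treat only exponential $\phi$ and finitely many models. Theorems 2 and 3 exhibit trapped strategies, and do not say that all sophisticated strategies are trapped. Finally, for stationary strategies alone we show that the threshold is at least 2 and finite, but we do not determine it.

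## Appendix A. Proofs and related material

Multiplying payoffs by a positive constant and dividing $\lambda$ by it does not change behavior. We therefore normalize $\lambda$ as convenient. Auxiliary notation is local to each subsection.

### A.1. Preliminaries

**Proof of Lemma 1.** The definitions give $\mathrm{CE}(\mu_h,R^*-r)=\mathrm{CE}(\mu_h,R^*)-\rho(\nu_h,r)$. If $a$ is played at $h$, current regret is $g(a,\cdot)$, and regret $\tau+1$ periods later is $\sum_mP_mr_\tau^{(h,a,m)}$. □

**Lemma 3.** *Suppose that histories are grouped into countably many states. The state determines the posterior and, with the current action and outcome, the next state. Suppose that each state has a grade in $\{0,1,\dots\}$ that every action raises by 1, except possibly one idle action, which has a constant payoff and leaves the state unchanged.*

*Then any assignment of actions to some states extends to a state-dependent strategy that has no profitable one-period deviation at the other states.*

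**Proof.** Fix arbitrary actions at the unassigned states of grade above $n$, and proceed backward. At an unassigned state, the values of the non-idle actions are already determined. Choose the best of them, unless idling forever is better, in which case choose the idle action. A single period of idling yields a weighted average of the value of the state and the value of idling forever. So no deviation is profitable.

As $n\to\infty$, a subsequence of these strategies converges pointwise. Values are continuous under pointwise convergence because $\delta<1$, so the limit has the required property. □

**Proof of Proposition 1.** Apply Lemma 3 with no assigned states. The states are the classes of histories under the swaps in Definition 2(iv), graded by length. □

### A.2. Convergence to Nash equilibrium

Let $\lambda=1$ and $\Delta\le2$. Write $\log^+$ for the positive part of the logarithm. For $x,y>0$, set
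$$I(x,y)=x\log\frac xy-x+y,\qquad j(k)=ke^{-k},\qquad f(y)=\max_{0\le k\le1}\{j(k)-ky\}.$$
The maximizer $k(y)$ is 0 if $y\ge1$. Otherwise it solves $(1-k)e^{-k}=y$, so that $\log(1/y)\ge2k$ and $f(y)=k^2e^{-k}$. Also $j(k)\le1-e^{-k}$. Hence
$$k(y)\le\tfrac12\log^+\tfrac1y,\qquad 0\le f(y)\le\tfrac14\log^+\tfrac1y,\qquad f(y)\le I(y,1).\tag{4}$$

The constant 2 enters through the next inequality.

**Lemma 4.** *There is a continuous function $\psi\ge0$ on $(-\infty,1)$, vanishing only at 0, with the following property. If $y,z,\eta>0$, $v<1$ and $\frac34\log^+\frac1z\le\ell\le2-\log^+z$, then*
$$v\eta\big(\ell y+f(y)\big)-I(\eta y,z)-I(1,\eta)\le\frac v{1-v}\big(\ell z+f(z)\big)-\psi(v)\,\ell z.\tag{5}$$

**Proof.** The case $v=0$ is trivial. On the left side of (5), replace $f(y)$ with $j(k)-ky$, and maximize separately over $\eta y$ and $\eta$. The maximum is
$$\Phi(k)=z\big(e^{v(\ell-k)}-1\big)-\log\big(1-vj(k)\big).$$
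Thus the left side is at most $\Phi(k(y))$. If $v<0$, it is at most $\Phi(k)$ for every $k\in[0,1]$.

*Case $v>0$.* Put $\psi(v)=\frac14\big(\frac{1+v}{1-v}-e^{2v}\big)>0$. Fix $k\in[0,1]$ and let
$$E(\ell)=\frac v{1-v}\big(\ell z+f(z)\big)-\Phi(k).$$
This is concave in $\ell$, so it suffices to prove $E(2)\ge2\psi(v)z$ and $E(0)\ge0$.

The function $a\mapsto\frac{av}{1-v}-e^{va}+1$ is concave, vanishes at 0 and equals $4\psi(v)$ at 2. It is therefore at least $2\psi(v)$ at $a=2-k$. Together with $f(z)\ge j(k)-kz$ and $-\log(1-vj(k))\le vj(k)/(1-v)$, this gives the bound on $E(2)$.

For $E(0)$, put $s=vk$ and $k'=(1-v)(1-e^{-s})/v$, so that $0\le k'\le k-s$. Using $f(z)\ge j(k')-k'z$, we obtain
$$E(0)\ge(1-e^{-s})e^{-k'}+\log(1-se^{-k})\ge(e^s-1)e^{-k}+\log(1-se^{-k}).$$
The last expression is concave in $e^{-k}\in[0,e^{-s}]$ and vanishes at the left endpoint. At the right endpoint it equals $1-e^{-s}+\log(1-se^{-s})$. This is zero at $s=0$ and has derivative $e^{-s}\big(1-\frac{1-s}{1-se^{-s}}\big)\ge0$. Hence $E(0)\ge0$.

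*Case $v=-w<0$.* Put $p=w/(1+w)$ and $\psi(v)=\frac16\big((1-p)^2-e^{-w-p}\big)$. This is positive because $w+p>2\log(1+w)$, as differentiation shows. Choose
$$k=\max\{k(z),\,\ell-2+p\}\in[0,1].$$
By (4) and the bounds on $\ell$, we have $\ell-k\in[\ell/3,\,2-p]$. The concave function $a\mapsto1-e^{-wa}-pa$ vanishes at 0 and equals $6\psi(v)$ at $2-p$. So it is at least $\ell\psi(v)$ at $a=\ell-k$. Since $v/(1-v)=-p$, it remains to prove
$$\log\big(1+wj(k)\big)\ge p\big(kz+f(z)\big).\tag{6}$$

If $k=k(z)$, the right side is $pj(k)$, and (6) follows from $\log(1+wj)\ge wj/(1+wj)\ge pj$ for $j\in[0,1]$.

Otherwise $k(z)<k\le p-\log^+z$, and
$$kz+f(z)=j(k(z))+(k-k(z))z\le k\max\{1,z\}\le e^pj(k).$$
We also have
$$wj(p)=\frac{p^2e^{-p}}{1-p}\ge e^{p^2}-1.$$
Indeed, the power series of $e^{-p}/(1-p)$ and of $(e^{p^2}-1)/p^2$ both begin with coefficients $1,0,\frac12$. The later coefficients are at least $\frac13$ in the first and at most $\frac16$ in the second. Since $j(k)\le j(p)$, concavity of the logarithm gives
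$$\log(1+wj(k))\ge\frac{j(k)}{j(p)}\,p^2=pe^pj(k),$$
which proves (6). □

**Proof of Lemma 2.** Given a belief $\nu'$ and $r\in[0,2]^\Theta$, define
$$\rho'=\rho(\nu',r),\qquad z=e^{r-\rho'},\qquad \ell=\rho'-\langle\nu',f(z)\rangle,\qquad \pi(\nu',r)=\frac{\nu'\,(\ell z+f(z))}{\rho'}.$$
If $\rho'=0$, set $\pi=\nu'$. Since $\langle\nu',z\rangle=1$, the vector $\pi$ sums to 1. We have $\log(1/z)\le\rho'\le2-\log^+z$ in every coordinate. By (4), $\frac34\rho'\le\ell\le\rho'$. Thus Lemma 4 applies in every coordinate, and
$$z\ge e^{-2},\qquad 0\le\pi\le(e^2+1)\nu'.$$

Now fix $\nu$ and $(r^m)$, and restrict all vectors to the support of $\nu$. Put $\bar r=\sum_mP_mr^m$ and
$$y=e^{\bar r-\rho(\nu,\bar r)},\qquad q=\nu y,\qquad c=\nu\big(I(y,1)-f(y)\big)+\langle\nu,f(y)\rangle\,q.$$
Then $q$ is a probability with $q\le e^2\nu$. The vector $c$ is nonnegative by (4), and its coordinates sum to $\langle q,\log y\rangle$. Since $\sum_mP_m=1$,
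$$\rho(\nu,\bar r)=\langle q,\bar r-\log y\rangle=\sum_mT_m,\qquad T_m:=\langle P_m,\,qr^m-c\rangle.$$
For every $m$, we have $T_m\le e^2\langle\nu,P_mr^m\rangle\le e^2\langle\nu,P_m\rangle\rho(\nu^m,r^m)$. This handles $m\notin M_0$.

For $m\in M_0$, write $P=P_m$, $\nu'=\nu^m$ and $r=r^m$, with $\rho',z,\ell,\pi$ as above. Set
$$\bar p=\langle\nu,P\rangle,\qquad\bar q=\langle q,P\rangle,\qquad\eta=\bar p/\bar q,\qquad v=1-\bar q/P.$$
Then $\nu P/\bar q=\eta\nu'$ and $\nu=\eta\nu'(1-v)$. It follows that $\langle\nu',\eta y\rangle=1$ and $\langle\nu',v\eta y\rangle=0$. Substituting $r=\rho'+\log z$ gives
$$\begin{aligned}T_m/\bar q&=\rho'+\big\langle\nu',\;v\eta f(y)-\eta y\log(y/z)+\eta y-\eta\big\rangle\\&=\rho'+\big\langle\nu',\;v\eta(\ell y+f(y))-I(\eta y,z)-I(1,\eta)\big\rangle.\end{aligned}$$
Apply Lemma 4. Since $\rho'=\langle\nu',\ell z+f(z)\rangle$ and $1/(1-v)=P/\bar q$, we obtain
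$$T_m\le\rho'\langle\pi,P\rangle-\bar q\,\ell\,\langle\nu',z\psi(v)\rangle.$$

Let $p^*$ be a coordinate of $P$ nearest to $\bar q$, and let $\omega=\nu'\{\theta:P(\theta)\ne p^*\}$. The problem has only finitely many likelihood values. So $v$ stays in a compact subset of $(-\infty,1)$, and it is bounded away from 0 wherever $P\ne p^*$. Moreover, $\pi$ and $\nu$ are bounded by fixed multiples of $\nu'$. Hence there are $c_1,c_2>0$, depending only on the problem, such that
$$T_m\le\rho'\big(\langle\pi,P\rangle-c_1\omega\big),\qquad|\langle\pi,P\rangle-\bar p|\le c_2\omega.$$
Finally, $x^{1-\kappa}\bar p^{\,\kappa}\ge x-\kappa|x-\bar p|/\bar p$ for $x\in(0,1]$, and $\bar p$ is at least the smallest positive likelihood. For a small enough $\kappa$, therefore, $T_m\le\rho'\,\bar p^{\,\kappa}\langle\pi,P\rangle^{1-\kappa}$. □

**Proof of Theorem 1.** *Step 1: beliefs close to certainty.* Fix $\theta$. For $r\in[0,2]^\Theta$,
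$$\rho(\nu,r)\le r(\theta)+(e^2-1)(1-\nu(\theta))\le\langle\nu,r\rangle+9(1-\nu(\theta)).$$
Use this in (2), with $a$ a Nash action under $\theta$. Then
$$L(h)\le11(1-\nu_h(\theta))+\delta\sum_m\langle\nu_h,P_m\rangle L(h,a,m),$$
which also holds trivially if $\nu_h(\theta)=0$. Adjusted beliefs form a martingale under these transition probabilities. Iterating, and then choosing the most likely $\theta$, gives
$$L(h)\le\frac{11}{1-\delta}\big(1-\max_\theta\nu_h(\theta)\big).\tag{7}$$

*Step 2: summing incentive constraints.* Let $\bar L_k$ be the supremum of $L$ over histories whose belief has at most $k$ models in its support, and 0 if there are none. By (7), $\bar L_1=0$. Fix $h$ with at most $k$ models in the support, and fix an integer $N\ge1$.

Extend $h$ by playing the first action $N$ times, then the second action $N$ times, and so on. Consider only extensions whose outcomes eliminate no model. Let $\mathcal N_i$ be the set of their count vectors $n=(n_{a,m})$ after $i$ periods. It has at most $Z=(N+1)^{|A||M|}$ elements.

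By exchangeability, $n$ determines the belief $\nu_n$, the regrets $r^n_\tau$ and the loss $L(n)$. Let $Q_\theta(n)$ be the probability of $n$ under $\theta$, and set
$$Q(n)=\sum_\theta\nu_h(\theta)Q_\theta(n),\qquad S_i=\sum_{n\in\mathcal N_i}Q(n)^\kappa L(n).$$
Thus $S_0=L(h)$.

Suppose that period $i+1$ is the $t$-th trial of $a$. Given $n'\in\mathcal N_{i+1}$, the last outcome is $m$ with probability $n'_{a,m}/t$. If $n'-m$ denotes the corresponding predecessor, this means
$$Q(n'-m)\,\langle\nu_{n'-m},P_m\rangle=Q(n')\,n'_{a,m}/t.$$
Bound each $L(n)$ in $S_i$ by (2), and apply Lemma 2 at each date $\tau$. Apart from the factor $(1-\delta)\delta^{\tau+1}$, the total coefficient on $\rho(\nu_{n'},r^{n'}_\tau)$ is
$$Q(n')^\kappa\sum_m\Big(\frac{n'_{a,m}}t\Big)^\kappa\big\langle\pi(\nu_{n'},r^{n'}_\tau),P_m\big\rangle^{1-\kappa}\le Q(n')^\kappa,$$
by Hölder's inequality. Outcomes that eliminate a model lead to losses of at most $\bar L_{k-1}$. Therefore
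$$S_i\le S_{i+1}+Z\big(2(1-\delta)+e^2\bar L_{k-1}\big).\tag{8}$$

*Step 3: the last term.* Any two models are distinguished by some action. So there is $\beta\in(0,1)$ such that, whenever $\theta\ne\theta'$,
$$\prod_a\sum_m\sqrt{F(a,\theta)(m)F(a,\theta')(m)}\le\beta.$$
For $n\in\mathcal N_{N|A|}$, it follows that
$$Q(n)\big(1-\max_\theta\nu_n(\theta)\big)\le\sum_{\theta\ne\theta'}\sqrt{Q_\theta(n)Q_{\theta'}(n)}\le|\Theta|^2\beta^N.$$
Let $N$ be the least positive integer with $\beta^{\kappa N}\le(1-\delta)^2$. By (7) and the inequality $x\le x^\kappa$ on $[0,1]$, we get $S_{N|A|}\le11|\Theta|^2Z(1-\delta)$. With (8), this gives
$$\bar L_k\le N|A|Z\big(2(1-\delta)+e^2\bar L_{k-1}\big)+11|\Theta|^2Z(1-\delta).$$
Since $N=O(\log(e/(1-\delta)))$, induction on $k\le|\Theta|$ proves (3). □

**Proof of Corollary 1.** Let $\nu$ be the initial adjusted belief, $\bar L=\sup_hL(h)$, and $G_t=\sum_\theta\nu(\theta)\mathbb E_\theta\, g(\mathbf a_t,\theta)$. Jensen's inequality gives $(1-\delta)\sum_\tau\delta^\tau G_{t+\tau}\le\bar L$ for every $t\ge1$. Summing over $t\le T$ yields $\sum_{t\le T}(1-\delta^t)G_t\le T\bar L$. So long-run regret under $\theta$ is at most $\bar L/\nu(\theta)$.

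On the event in (ii), regret is eventually at least the smallest positive value of $g$. Fatou's lemma then gives (ii). □

### A.3. Certainty traps: exchangeable strategies

Let $\lambda=1$, and fix $b\in(0,\Delta)$ and $C>0$. A *scheme* consists of a finite set $J$ of labels, two maps $j\mapsto j^+$ and $j\mapsto j^-$ on $J$, and right-continuous step functions $\sigma_j,\beta_j$ on an interval $[0,U)$ with $U>1$. We require:

(a) $\sigma_j$ is positive, nonincreasing, rational-valued and equal to 1 on $[0,1)$, and $\beta_j$ takes values in $\{0,1\}$;

(b) $\int\sigma_j\beta_j=1$, and for some $\zeta>0$ we have $\int_u^U\sigma_j\beta_j\le(1-\zeta)\sigma_j(u)$ for all $u\in[1,U)$.

Both functions are set to zero from $U$ on. The number $\sigma_j(u)$ will be the probability that a punishment is still running at time $u$, and $\beta_j(u)$ will indicate whether it then prescribes a costly action. Define
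$$d_j=b\big(\sigma_{j^+}\beta_{j^+}-\sigma_{j^-}\beta_{j^-}\big),$$
$$c_j=\frac1{2b}\int\Big[d_j^2+C(\sigma_{j^+}+\sigma_{j^-})d_j-\frac{C^2}4(\sigma_{j^+}-\sigma_{j^-})^2\Big].\tag{9}$$

**Lemma 5.** *Suppose that there are numbers $\chi_j$ with*
$$c:=\min_j\Big\{c_j+\tfrac12(\chi_{j^+}+\chi_{j^-})-\chi_j\Big\}>4.$$
*Then there is a problem with stakes $\Delta$, three models and one ambiguous action in which, for all $\delta$ near 1, a sophisticated strategy is trapped under two models. If the two label maps commute, the strategy is exchangeable.*

**Proof.** *Step 1: the problem.* Let $\Theta=\{-1,0,1\}$, and let $\varepsilon>0$ be small. There are four actions.

- *Safe* pays 0 and shows nothing.
- *Waste* pays $-b$ and shows nothing.
- *Lottery* pays $-b$ and shows a uniform draw from a finite set, under every model.
- *Experiment* yields, under $\theta=\pm1$, outcome $m=\pm1$ with probability $(1+\theta m\varepsilon)/2$, and pays $C(3\varepsilon+m)/2$. Under $\theta=0$ it yields outcome 0 and pays $-\Delta$.

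Under $\theta=1$ and $\theta=-1$, Experiment is the only Nash action, with payoffs $\gamma(1)=2C\varepsilon$ and $\gamma(-1)=C\varepsilon$. For small $\varepsilon$, the stakes equal $\Delta$.

Once $\theta=0$ is excluded, identify the adjusted belief with the probability $\nu$ of $\theta=1$, and put $v=\nu(1-\nu)$. Playing Safe forever then has loss
$$D(\nu)=\rho(\nu,\gamma)\in[C\varepsilon,2C\varepsilon].$$
The one-period cost of every action other than Experiment is at least $D(\nu)$.

*Step 2: punishments in continuous time.* Measure time by cumulative discount weight, so that losses are integrals. The punishment with label $j$ and scale $w>0$ has regret
$$\sigma_j(u/w)\big(\gamma+b\beta_j(u/w)\big)$$
at time $u$. Its loss is proportional to $w$ and equals $w(b+O(\varepsilon))$. Scale 0 means zero regret.

Choose $c'\in(4,c)$ and $\iota>0$ with $4(1+\iota)(1+2\iota)\le c'$. Put $\xi=v^{1+\iota}$. For constants $K,\eta>0$ chosen below, give the punishment at $(\nu,j)$ the scale that makes its loss equal to
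$$G(\nu,j)=K(\xi-\eta)^+(1+\varepsilon^2v\chi_j).$$
Let $r^m(u)$ be the regret of the punishment at $(\nu^m,j^m)$, and define
$$\hat G(\nu,j)=\int\rho\Big(\nu,\sum_mP_mr^m(u)\Big)\,du.$$
We claim that, for suitable $\eta$ and all small $\varepsilon$,
$$\hat G(\nu,j)>G(\nu,j)\quad\text{whenever }G(\nu,j)>0.\tag{10}$$
Both sides are proportional to $K$, so its value does not matter here.

The outcome probabilities are $p_m=(1+m\varepsilon(2\nu-1))/2$, and the updated value of $v$ is $v^m=v(1-\varepsilon^2)/(4p_m^2)$. A Taylor expansion gives, uniformly in $\nu$,
$$\sum_mp_m\xi^m\ge\xi\big[1+\varepsilon^2(2\iota-c'v)-O(\varepsilon^4)\big].\tag{11}$$

If $t=r(1)-r(-1)$, then $\rho(\nu,r)=\langle\nu,r\rangle+\Pi(\nu,t)$, where
$$\Pi(\nu,t)=\log(1-\nu+\nu e^t)-\nu t=\tfrac12vt^2(1+O(t))$$
is nonnegative. For $r^m$, this difference is $t^m=C\varepsilon\sigma_{j^m}$. For $\sum_mP_mr^m$, it is
$$\bar t=\tfrac12(t^++t^-)+\varepsilon d_j+O(\varepsilon^2).$$
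Here each step function is evaluated on its own time scale, and all terms vanish once both punishments have ended. The linear parts of the costs obey the law of iterated expectations. Hence
$$\hat G-G=\Big[\sum_mp_mG(\nu^m,j^m)-G(\nu,j)\Big]+\int\Big[\Pi(\nu,\bar t)-\sum_mp_m\Pi(\nu^m,t^m)\Big].\tag{12}$$

First consider small $v$. Drop $\Pi(\nu,\bar t)$, and use (11) together with $(\xi^m-\eta)^+\ge\xi^m-\eta$. The terms involving $\chi$ or $\Pi(\nu^m,t^m)$ are $O(K\varepsilon^2v\xi)$. Thus, where $G>0$,
$$\hat G-G\ge K\varepsilon^2\xi\big(2\iota-O(v)-O(\varepsilon^2)\big),$$
with constants independent of $\eta$. This proves (10) for $v\le v_0$, for some $v_0\in(0,\frac14)$.

Now fix $\eta>0$ so that $(\xi-\eta)c\ge\xi c'$ whenever $v\ge v_0$. In this region, both successor scales are $(G/b)(1+O(\varepsilon))$. Rescaling a step function by $1+O(\varepsilon)$ changes it on a set of measure $O(\varepsilon)$. By (9), the integral in (12) is therefore $Gv\varepsilon^2c_j+O(K\varepsilon^3)$. The terms involving $\chi$ contribute
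$$Gv\varepsilon^2\big(\tfrac12(\chi_{j^+}+\chi_{j^-})-\chi_j\big)+O(K\varepsilon^3).$$
So
$$\hat G-G\ge K\varepsilon^2\big[\xi(2\iota-c'v)+(\xi-\eta)vc-O(\varepsilon)\big]\ge K\varepsilon^2\big[2\iota\xi-O(\varepsilon)\big]>0.$$
This proves (10).

Let $(\nu_0,j_0)$ maximize $G/D$. By (10), we can choose $K$ so that
$$G<D\ \text{ everywhere},\qquad \hat G(\nu_0,j_0)>D(\nu_0).\tag{13}$$
Then $K=O(\varepsilon)$, so all punishments end before time 1.

Choose the prior so that $\mu(0)=\frac12$ and the adjusted belief conditional on $\theta\ne0$ is $\nu_0$. Every action other than Safe has negative expected payoff at this prior, so Safe is an SCE. Reachable log-odds lie on a lattice. Hence only finitely many reachable pairs $(\nu,j)$ have $G>0$.

*Step 3: the strategy.* Period $\tau=0,1,\dots$ of a punishment corresponds to time $1-\delta^\tau$. The DM plays Waste where $\beta_j=1$ and Safe where $\beta_j=0$. In the first period after each interior jump of $\sigma_j$, he plays Lottery instead. Its draw ends the punishment with the conditional probability required by the jump; by (a), one finite set of draws serves for all jumps. The punishment ends in any case at time $wU$.

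Its final instruction is Experiment. If the DM obeys this instruction, he is *released*: Experiment is prescribed from then on, whatever happens. For $\delta$ near 1, no punishment starts with Lottery or Experiment, and none has two consecutive lotteries.

The full strategy is as follows.

- Safe is prescribed until Experiment is first played. The label starts at $j_0$.
- If outcome 0 is observed, Safe is prescribed forever.
- Before release, any experiment with outcome $m=\pm1$, other than a final instruction, moves $(\nu,j)$ to $(\nu^m,j^m)$. If $G>0$ there, the corresponding punishment starts.
- If $G=0$ there, Experiment is prescribed without release. Other actions leave this state unchanged.
- A deviation from a punishment to Safe, Waste or Lottery restarts it.

Suppose that the label maps commute. Two consecutive experiments then lead to release, to Safe forever, or to a state that is symmetric in their outcomes. Two consecutive lotteries within a punishment restart it, whatever the draws, and elsewhere draws are ignored. Safe and Waste have one outcome each. So the strategy is exchangeable.

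*Step 4: incentives.* Fix a small $\varepsilon$ and let $\delta\to1$. Each discrete punishment differs from its continuous version in a bounded number of periods. So its initial loss $L_0(\nu,j)$ tends to $G(\nu,j)$. Since continuation regret is nonnegative where $G=0$, a deviation to Experiment has loss at least $\hat G(\nu,j)-o(1)$. The errors are uniform over the finitely many pairs with $G>0$.

*During a punishment*, the continuation loss never exceeds $L_0$. Up to the first lottery, this holds because each elapsed period has cost at least $D>L_0$. After an unsuccessful lottery, (b) bounds the continuation loss by $w\big(b(1-\zeta)+O(\varepsilon)\big)+o(1)$, which is below $L_0$. A deviation to Experiment has loss above $L_0$ by (10). Any other deviation has loss at least $(1-\delta)D+\delta L_0\ge L_0$.

*At an unreleased state with $G=0$*, regret is zero until the belief first reaches a state with $G>0$. There $\xi-\eta=O(\varepsilon)$, so $G=O(\varepsilon^2)$. We have $\langle\nu,r\rangle\le\rho(\nu,r)\le e^\Delta\langle\nu,r\rangle$ for $r\in[0,\Delta]^\Theta$. Thus the loss $L$ is $O(\varepsilon^2)+o(1)$, which is below $C\varepsilon\le D$. A deviation has loss at least $(1-\delta)D+\delta L\ge L$.

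*After release, or after outcome 0*, the loss is zero.

*Before the first experiment*, the value is 0, and Waste and Lottery have negative value. A deviation to Experiment has negative value conditional on $\theta=0$. It also has negative value conditional on $\theta\ne0$, by (13). By Jensen's inequality, each period's certainty equivalent is at most the average of the two conditional certainty equivalents. So this deviation is unprofitable.

The strategy is therefore sophisticated, and it plays Safe forever on its path. □

**Proof of Theorem 2.** Choose a rational $b\in(2,\Delta)$ and an integer $k$ with $2b(1-2/k)>4$. Let $J=\{0,\dots,k-1\}$, with $j^+=j$ and $j^-=j+1$ modulo $k$. These maps commute.

Let $U=k+1$, and call $[1+i,2+i)$ block $i$, for $i=0,\dots,k-1$. Define $z_j=0$ on $[0,1)$, and on block $i$ let
$$z_j(i)=4b\Big(\frac jk+\mathbf 1_{\{i>j\}}+\tfrac12\mathbf 1_{\{i=j\}}\Big).$$
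For an integer $C>8b$, put $\sigma_j=1-z_j/C$. Let $\beta_j=1$ on the first fraction $1-\zeta$ of block $j$, and on an initial segment of $[0,1)$ whose length makes $\int\sigma_j\beta_j=1$. Let $\beta_j=0$ elsewhere. Conditions (a) and (b) hold, the latter because $\sigma_j$ is nonincreasing.

As $C\to\infty$ and $\zeta\to0$, the function $d_j$ tends to $b$ on block $j$, to $-b$ on block $j+1$, and to 0 elsewhere. The three terms of the integral in (9) behave as follows.

- The first tends to $2b^2$.
- Since $\int d_j=0$, the second equals $-\int(z_j+z_{j+1})d_j$. It tends to $4b^2$ for $j<k-1$, and to $-4b^2$ for $j=k-1$.
- The difference $z_j-z_{j+1}$ equals $4b(\frac12-\frac1k)$ on blocks $j$ and $j+1$, and $-4b/k$ on the other blocks. So the third term is $-4b^2(\frac12-\frac1k)\ge-2b^2$.

The limit of the average $\bar c$ of the $c_j$ is thus at least $2b(1-2/k)>4$. Fix $C$ and $\zeta$ with $\bar c>4$. The equations $\chi_{j+1}-\chi_j=2(\bar c-c_j)$ can be solved on the cycle $J$, because their right sides sum to zero. Lemma 5 applies with $c=\bar c$. □

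**Proof of Proposition 2.** Take any $b\in(0,\Delta)$, and let $C=30$ and $U=2$. Let $J=\{+,-\}$, with $j^m=m$, so the label records the latest outcome. Both functions $\sigma_j$ equal 1 on $[0,1)$ and $\frac12$ on $[1,2)$. Let $\beta_+$ be the indicator of $[0,1)$, and let $\beta_-$ be the indicator of $[0,\frac23)\cup[1,\frac53)$.

Conditions (a) and (b) hold with $\zeta=\frac13$. Moreover $\int(\sigma_++\sigma_-)d_j=b/3$, so $c_j\ge C/6=5$. Apply Lemma 5 with $\chi=0$. □

### A.4. Certainty traps: stationary strategies

**Proof of Theorem 3.** Let $\lambda=200$. We choose $H$ large, then $\eta>0$ small, and then $\delta$ close to 1. Below, $o(1)$ denotes terms that can be made arbitrarily small by choices in this order.

*Step 1: the problem.* Four colors are identified with the unit vectors $\pm e_1,\pm e_2$ of the plane. A model is a pair $(\vartheta,\omega)$, where $\vartheta$ is a color and $\omega\in\{0,1\}$. Color $m$ is drawn with probability $10^{\vartheta\cdot m}/12.1$. So color $\vartheta$ has probability $p=10/12.1>0.82$. There are six actions.

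- *Safe* pays 0 and shows nothing.
- A *bet* on a color pays $3/p-2$ if that color is drawn, and $-2$ otherwise. The bet on $-e_1$ pays an extra $\eta$. Each of the four bets shows the color and an independent binary signal. The signal is uniform if $\omega=0$, and has probabilities $(17,47)/64$ if $\omega=1$.
- *Drill* pays $-H$ and shows one of four signals. They are equally likely if $\omega=0$, and have probabilities $(3,13,5,11)/32$ if $\omega=1$. We call the first two *heads*, so heads has probability $\frac12$ under every model.

Thus $R^*=1+\eta\mathbf 1_{\{\vartheta=-e_1\}}$, and Safe is never a Nash action.

Under the prior, $\omega$ is uniform and independent of $\vartheta$, and $\mu(\vartheta)\propto10^{\vartheta\cdot y_0}$, with $y_0=(\frac12,\frac12)$. The posterior on $\vartheta$ is $\mu_y(\vartheta)\propto10^{\vartheta\cdot y}$, where $y$ is $y_0$ plus the sum of the observed colors. On the square $Y=\{\pm\frac12\}^2$, two colors have probability $\frac5{11}$ each and two have probability $\frac1{22}$ each. All bets have negative expected payoff there, so Safe is an SCE at the prior.

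The likelihood ratios for $\omega$ of the six auxiliary signals are distinct odd primes divided by powers of 2. Hence the posterior determines the count of each signal, as well as $y$. Lemma 3 applies with posteriors as states, graded by the number of bets and drills. In particular, rational strategies exist for all $\lambda$ and $\delta$.

Define $\beta$ by
$$(1-\beta)H=\frac\beta2\Big(1+\frac\eta4\Big),$$
and choose integers $T=T(\delta)$ with $\delta^T\to\beta$ as $\delta\to1$. Call a state *released* if the number of drills is a positive multiple of $T$ and the number of heads is odd. We prescribe actions at released states and at states with $y\in Y$. Lemma 3 completes the strategy elsewhere. Prescribed play never leaves the prescribed states.

*Step 2: released states.* Prescribe a myopically best bet, as a function of $y$. Bets preserve release, and their regret is at most 4. For regret vectors in this range, $\langle\nu,r\rangle\le\rho(\nu,r)\le C_1\langle\nu,r\rangle$, with $C_1$ depending only on $\lambda$. The cost of the chosen bet is therefore at most $4C_1(1-\max_\vartheta\nu(\vartheta))$.

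As in Step 3 of the proof of Theorem 1, the expectation of $1-\max_\vartheta\nu(\vartheta)$ decays geometrically in the number of bets, uniformly in the starting belief. Hence $L\le C_2(1-\delta)$ at all released states, with $C_2$ independent of $H$, $\delta$ and small $\eta$.

Take $H\ge C_2$. Drill has loss at least $(1-\delta)H$, so it is unprofitable. Safe only delays a positive value. Any other bet has the same continuation and a weakly higher current cost.

*Step 3: unreleased states with $y\in Y$.* Let $i\in\{1,\dots,T\}$ be the number of drills needed to reach the next multiple of $T$. At that point, release occurs with probability $\frac12$. Consider two plans, each followed by the prescribed bets upon release.

- The first drills $i$ times and, if not released, plays Safe forever.
- The second drills until release.

Let $X_i$ and $W_i$ be their values, multiplied by $1-\delta$. Then
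$$X_i=-(1-\delta^i)H+\delta^iX_0,\qquad W_i=-(1-\delta^i)H+\delta^iW_0,\tag{14}$$
where $X_0,W_0\ge-H$ do not depend on $i$. So both values are nonincreasing in $i$.

Write $s=\mu_y(-e_1)$. By Step 2, as $\delta\to1$,
$$X_T\to-(1-\beta)H+\beta\,\mathrm{CE}(\mu_y,R^*/2)=\frac{\beta\eta}2\Big(s-\frac14\Big)+O(\eta^2),$$
$$W_T\to\sum_{n\ge0}(1-\beta)\beta^n\,\mathrm{CE}\big(\mu_y,(1-2^{-n})R^*-2^{-n}H\big)=\frac{\beta\eta}{2-\beta}\Big(s-\frac14\Big)+O(\eta^2).$$
If $y_1>0$, then $s=\frac1{22}$, so $X_T<0$. If $y_1<0$, then $s=\frac5{11}$, so $W_T>0$.

If $y_1<0$, prescribe Drill. If $y_1>0$, prescribe Drill when $X_i\ge0$ and Safe otherwise. The resulting values are $W_i>0$ and $\max\{X_i,0\}$, respectively.

Where Drill is prescribed, Safe only delays a nonnegative value. Where Safe is prescribed, a deviation to Drill yields either $X_i<0$ or $-(1-\delta)H<0$.

*Step 4: deviations to a bet.* Consider a state as in Step 3, and put $x=(1-\delta^i)H$. We have $\delta^T=1-o(1)$ and $(1-\delta^T)H=\frac12+o(1)$, so $x\le\frac12+o(1)$. Since $X_T$ and $W_T$ are $o(1)$, (14) shows that $X_0$ and $W_0$ equal $\frac12+o(1)$. The prescribed loss is therefore at most
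$$x+\tfrac12+o(1).\tag{15}$$

After a bet, two colors keep $y$ in $Y$. One leads to $y_1<0$ and the other to $y_1>0$. Each has probability $p$ when $\vartheta$ equals that color.

After the first color, regret is at least $H$ for $i$ periods, and at least $H/2$ for the next $T$ periods. After the second, regret is at least $\frac12$ in every period, because with probability at least $\frac12$ the DM is never released. All other continuations have nonnegative regret.

Every color has adjusted probability at least $\frac1{23}$. So each period's cost is at least its regret under any one color, less $(\log23)/200<0.016$. Use the first color for the first $i+T$ periods after the bet, and the second color afterward. The deviation has loss at least
$$\delta p\Big[x+\delta^i(1-\delta^T)\frac H2+\frac{\delta^{i+T}}2\Big]-0.016\ \ge\ 0.82\Big(x+\frac34\Big)-0.016-o(1).$$
This exceeds (15) by at least $0.099-0.18x-o(1)\ge0.009-o(1)$, uniformly in $i$.

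The strategy is thus stationary and sophisticated. At the prior, $y_1>0$ and $i=T$, so it plays Safe forever. □
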